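# A COST-RATE HEURISTIC COMPETITIVE WITH BAYES OPTIMAL CONTROL OF SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Bayes optimal control of a semi-Markov decision process with unknown laws requires a backwards induction whose depth grows without bound as the discount factor approaches one. We show that a forwards procedure of fixed depth loses only a fixed factor in regret. For each state-action pair, the procedure finds the plan with least expected regret per visit to that pair, and it then randomizes among these plans. If some state is uniformly recurrent, its Bayes regret is at most the optimal Bayes regret multiplied by a polynomial in the numbers of states and actions and in the recurrence time. There is no additive term, and the factor is independent of the prior, the observation laws, the discount factor and the horizon. Episodic reinforcement learning is a special case. For procedures of bounded depth the factor must grow with the size of the process, and no finite factor is possible if the states are merely assumed to communicate.

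**KEY WORDS:** Bayesian adaptive control; competitive ratio; cost rate; forwards induction; regret; semi-Markov decision process.

## 1. INTRODUCTION

A decision process with unknown laws can in principle be controlled optimally by adjoining the posterior distribution to its state (see Martin (1967)). The resulting dynamic program must look as far ahead as the discounting allows, since an observation may repay its cost only much later. For independent projects, Gittins (1989) shows that a forwards induction based on cost rates will serve instead.

Glazebrook, Bailey and Whitaker (1991) sought a forwards procedure for general semi-Markov decision processes. Their heuristics minimize cost per unit of discounted time over the next few decisions. For Bayesian problems with no physical state, they show that little is lost when the prior is concentrated or those few decisions carry heavy discounting. This leaves open the case in which learning matters most, that of a diffuse prior and a discount factor near one. The natural measure of performance there is *regret*, the cost in excess of what would be paid if the laws were known. Can a procedure of bounded depth have regret comparable to that of the Bayes optimal policy?

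The closest results of which we are aware concern models with no common controlled state. Sellke and Valiant (2026), settling a conjecture of Guha and Munagala (2014), prove that on independent arms Thompson sampling selects inferior arms at most twice as often, in expectation, as any other policy. Ma and Tzamos (2023) obtain constant factors for deciding when to stop buying information. For unknown transition laws the guarantees have been of other kinds. Kolter and Ng (2009) and Asmuth and Littman (2011) approach the Bayes optimal value additively, apart from a number of steps which grows with the horizon. Posterior sampling has Bayes regret of order $\sqrt T$ over $T$ episodes, up to logarithms, under every prior (Osband, Russo and Van Roy (1993); Goo and Hong (2026)). That order is right for the worst prior, but for a given prior the optimal regret may be far smaller, or even bounded.

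We answer the question affirmatively for every finite process with a uniformly recurrent state. Our heuristic has the following properties:

(i) its Bayes regret is at most a fixed multiple of the optimum, for every prior, including nonparametric priors and priors with arbitrary dependence between states;

(ii) the multiple is polynomial in the numbers of states and actions and in the recurrence time, and depends on nothing else;

(iii) the depth of its look-ahead is independent of the discount factor and the horizon.

Several ingredients have precedents. Choice with probability inversely proportional to cost appears in the harmonic algorithm of Raghavan and Snir (1994) and, in a related form, in Abe and Long (1999). Trusting only well-sampled parts of a model goes back to Kearns and Singh (2002). Planning to reach prescribed states is central to reward-free exploration (Jin et al. (2020); Al-Marjani, Tirinzoni and Kaufmann (2023)). Like Sellke and Valiant, we simulate a rival policy on stored observations. The new difficulty is that observations cannot be ordered at will: they must be reached, through unknown dynamics and at unknown cost.

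The heuristic is defined in Section 2. Section 3 contains the central bound and settles the episodic case. Section 4 removes the bound on cycle lengths to give the main result, Theorem 8. Limits on all forwards procedures are established in Section 5, and Section 6 treats a maintenance model and computation.

## 2. THE MODEL AND THE HEURISTIC

A problem has the following elements.

(i) **States and actions.** There are $n$ states, including the initial state $0$, and $N$ actions.

(ii) **Parameter.** An unknown $\theta$ has prior $G$.

(iii) **Outcomes.** Given $\theta$, action $a$ in state $x$ produces a next state $y$ and a *signal* $z$, whose joint law depends only on $(\theta,x,a)$. Both are observed. The signal includes the sojourn time $\tau(z)\ge0$ and is otherwise arbitrary. The law of $y$ is $P_\theta(\cdot\mid x,a)$. Parameter and signal spaces are standard Borel, and all kernels and policies are measurable.

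(iv) **Cycles.** A *cycle* runs from one decision epoch in state $0$ to the next. A *rule* chooses actions for one cycle as a function of what has happened in that cycle.

(v) **Regret.** We are given a bounded measurable *loss* $g_\theta(x,a)\ge0$, a discount factor $\alpha\in(0,1]$ and a number of cycles $T\le\infty$. If decision $k$ is taken at time $t_k$, write

$$R_\theta(\pi)=E_{\pi,\theta}\sum_k\alpha^{t_k}g_\theta(x_k,a_k),\qquad R(\pi)=\int R_\theta(\pi)\,G(d\theta),\qquad R^*=\inf_\pi R(\pi),$$

the sum being over the decisions of the first $T$ cycles.

Two choices of loss are of primary interest. In both, the expected one-step costs $c_\theta(x,a)$ are bounded.

*Discounted costs.* Let $T=\infty$, and suppose that $E_\theta(\alpha^\tau\mid x,a)$ is bounded away from one. Let $C_\theta(x)$ be the optimal cost when $\theta$ is known, and put

$$g_\theta(x,a)=c_\theta(x,a)+E_\theta\{\alpha^{\tau}C_\theta(y)\mid x,a\}-C_\theta(x).\tag{1}$$

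This is non-negative by the optimality equation (see Ross (1970)). By telescoping, $R(\pi)$ is the Bayes cost of $\pi$ less $\int C_\theta(0)\,G(d\theta)$.

*Episodic costs.* Let $\alpha=1$ and $T<\infty$. Let $C_\theta(x)$ be the optimal cost to the end of the cycle, and use (1) with $C_\theta(y)$ replaced by zero when $y=0$. Then $R(\pi)$ is the usual Bayes regret over $T$ episodes.

In both cases the policies which minimize $R$ are the Bayes optimal ones. We shall assume one of the following conditions, of which the second is the weaker.

**Condition 1.** Every cycle contains at most $r$ decisions.

**Condition 2.** For every $\theta$, policy and starting state, state $0$ is entered within the next $r$ transitions with probability at least $1/2$.

By Markov's inequality, Condition 2 holds if the mean number of transitions needed to enter $0$ never exceeds $r/2$.

Fix integers $\bar\ell\ge\ell\ge1$. A *pair* $e=(h,x,a)$ of *depth* $h\le\ell$ stands for the use of action $a$ in state $x$ as the $h$th decision of a cycle. A *transition* is $f=(e,y)$, and $P_\theta(f)=P_\theta(y\mid x,a)$. There are $d\le\ell nN$ pairs and $D=nd$ transitions. Put

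$$m=\lceil12\ell^2\{3+\ln(2D)\}\rceil,\qquad \Phi(\ell)=900\,\ell^2mdD.\tag{2}$$

Let $\mathcal F_t$ be the history before cycle $t$, and let $k_t(e)$ and $k_t(f)$ count the occurrences of $e$ and $f$ in it. Call $f=(e,y)$ *familiar* if $k_t(f)\ge m$. Set $\hat P_t(f)=k_t(f)/k_t(e)$ for familiar $f$, and $\hat P_t(f)=0$ otherwise.

A *path* $\gamma$ is a sequence of at most $\ell$ successive transitions from the start of a cycle, without their signals. It is *open* if its length is less than $\ell$ and it has not ended the cycle. We write $P_\theta(\gamma)$ and $\hat P_t(\gamma)$ for products along $\gamma$.

**Definition 1.** A *plan* $\sigma$ is a set of open paths, each with a prescribed action. It contains the empty path. If it contains $\gamma f$, then it contains $\gamma$, and $f$ uses the action prescribed for $\gamma$. The pair prescribed after $\gamma$ is denoted $e_\sigma(\gamma)$. A rule *agrees* with $\sigma$ if it takes the prescribed action whenever the path so far belongs to $\sigma$.

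**Definition 2.** Let $\Delta_t(\sigma)$ be the least posterior expected loss from the first $\bar\ell$ decisions of cycle $t$ (all of them, if there are fewer), discounted to the start of the cycle, among rules which agree with $\sigma$. Put

$$\mu_t(\sigma,e)=\sum_{\gamma\in\sigma:\ e_\sigma(\gamma)=e}\hat P_t(\gamma)\ \le 1 .$$

When $\mu_t(\sigma,e)>0$, the *cost rate of $\sigma$ for $e$* is $\Delta_t(\sigma)/\mu_t(\sigma,e)$.

There are finitely many plans, and an $\bar\ell$-stage dynamic program yields a rule attaining $\Delta_t(\sigma)$.

**Definition 3.** The heuristic $\hat\pi$ conducts cycle $t$ as follows.

(a) For each pair $e$ with $\mu_t(\sigma,e)>0$ for some $\sigma$, find a plan $\sigma_{t,e}$ of least cost rate for $e$.

(b) Select $\sigma_{t,e}$ with probability

$$q_t(e)=\frac{u_t}{\Delta_t(\sigma_{t,e})},\qquad\text{where } u_t=\Big\{\sum_e\frac1{\Delta_t(\sigma_{t,e})}\Big\}^{-1}.$$

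If some $\Delta_t(\sigma_{t,e})$ vanishes, select such a plan and put $u_t=0$.

(c) Follow the minimizing rule for the selected plan for up to $\ell$ decisions. If the cycle has not then ended, finish it as described in Section 4.

**Comments.**

1. Under Condition 1 we take $\ell=\bar\ell=r$, and the last sentence of (c) is not needed.

2. The numerator of the cost rate is a posterior expectation, but the denominator uses observed frequencies. Values of $\theta$ with tiny prior probability may carry most of the regret, so we need a denominator which is reliable under every $\theta$.

## 3. A GENERAL PERFORMANCE BOUND

We first remove the discounting. Modify the process so that an outcome $(y,z)$ is replaced, with probability $1-\alpha^{\tau(z)}$, by $(0,\dagger)$, where $\dagger$ is a new signal. The modified process runs for ever, policies being extended arbitrarily beyond the first $\dagger$. Conditions 1 and 2 are preserved. Let $I_t$ indicate that $t\le T$ and that no $\dagger$ precedes cycle $t$. Then

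$$R_\theta(\pi)=E_{\pi,\theta}\sum_t I_t\times(\text{undiscounted loss in cycle }t).$$

The modification reweights a history without $\dagger$ by $\prod\alpha^{\tau(z)}$, which does not involve $\theta$. Hence posteriors, the quantities $\Delta_t(\sigma)$ and the heuristic are unchanged up to the first $\dagger$. In this section and the next we work with the modified process, and $P_\theta$ refers to it. We write $g_\theta(\rho)$ for the expected loss in one cycle under rule $\rho$.

**Lemma 1.** Let $K_j$ be the sum of the first $j$ terms of an adapted sequence of indicators, and $\Lambda_j$ the sum of their conditional probabilities given the past. For real $s$ and $b>0$,

$$\Pr\{sK_j-(\exp s-1)\Lambda_j\ge b\text{ for some }j\}\le\exp(-b).$$

**Proof.** Since $1+p(\exp s-1)\le\exp\{p(\exp s-1)\}$, the exponential of the expression is a supermartingale starting at one. Apply the maximal inequality. ∎

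Define

$$Z_t=\exp\Big[2\ell\max_f\big|\ln\{\hat P_t(f)/P_\theta(f)\}\big|\Big],$$

the maximum being over familiar $f$, with $Z_t=1$ if there are none. Then

$$\hat P_t(\gamma)\le Z_t^{1/2}P_\theta(\gamma)\ \text{ for every path},\qquad \hat P_t(\gamma)\ge Z_t^{-1/2}P_\theta(\gamma)\ \text{ for paths of familiar transitions}.\tag{3}$$

**Lemma 2.** For every $\theta$ and $v\ge3$, $\Pr_\theta(\sup_tZ_t>v)\le v^{-3}$.

**Proof.** Put $x=(\ln v)/(2\ell)$ and $\psi(x)=x-1+\exp(-x)$. For $f=(e,y)$ apply Lemma 1 along the successive uses of $e$, with $K=k(f)$ and $\Lambda=P_\theta(f)k(e)$. Suppose $K\ge m$. If $K>\Lambda\exp x$, the expression in Lemma 1 with $s=x$ is at least $m\psi(x)$. If $\Lambda>K\exp x$, the expression with $s=-x$ is at least $m(\exp x-1-x)\ge m\psi(x)$. The required probability is therefore at most $2D\exp\{-m\psi(x)\}$.

Now $\psi$ is convex, $\psi(0)=0$, and $\psi(x)\ge x^2/3$ on $[0,1]$. As $\ln v\ge1$,

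$$m\psi(x)\ge m(\ln v)\,\psi\{1/(2\ell)\}\ge \frac{m\ln v}{12\ell^2}\ge3\ln v+\ln(2D).\qquad∎$$

The next result says that the heuristic collects every kind of observation about as cheaply as any given plan, apart from a factor $d$.

**Lemma 3.** We have $\sum_eq_t(e)\Delta_t(\sigma_{t,e})\le du_t$. Moreover, for any $\mathcal F_t$-measurable plan $\sigma$ there is an $\mathcal F_t$-measurable $w_t\in[0,1]$ such that $u_t=w_t\Delta_t(\sigma)$ and, for all $e$,

$$\Pr(e\text{ is used in cycle }t\mid\theta,\mathcal F_t)\ge Z_t^{-1/2}w_t\,\mu_t(\sigma,e).\tag{4}$$

**Proof.** Each term of the sum equals $u_t$. If $u_t=0$, take $w_t=0$. Otherwise, whenever $\mu_t(\sigma,e)>0$, the minimality of the cost rate of $\sigma_{t,e}$ gives

$$u_t\mu_t(\sigma,e)=q_t(e)\Delta_t(\sigma_{t,e})\mu_t(\sigma,e)\le\Delta_t(\sigma)\,q_t(e)\mu_t(\sigma_{t,e},e).\tag{5}$$

For the first pair prescribed by $\sigma$ we have $\mu_t(\sigma,e)=1$, so $u_t\le\Delta_t(\sigma)$. Put $w_t=u_t/\Delta_t(\sigma)$. By (3), the probability in (4) is at least $Z_t^{-1/2}q_t(e)\mu_t(\sigma_{t,e},e)$. Now use (5). ∎

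**Definition 4.** A deterministic policy $\pi$ is *$\ell$-shallow* if the rule $\rho_j$ which it uses in cycle $j$ is determined by the first $\ell$ outcomes of each earlier cycle. Let $I'_j$ indicate that $j\le T$ and that those outcomes include no $\dagger$. Put

$$R^\ell_\theta(\pi)=E_{\pi,\theta}\sum_jI'_j\,g_\theta(\rho_j),\qquad R^\ell(\pi)=\int R^\ell_\theta(\pi)\,G(d\theta).$$

**Theorem 4.** Suppose that, whenever $\hat\pi$ selects a plan $\sigma$ in cycle $t$, the posterior expected loss of the whole cycle is at most $\kappa\Delta_t(\sigma)$. Then for every $\ell$-shallow policy $\pi$,

$$R(\hat\pi)\le\kappa\,\Phi(\ell)\,R^\ell(\pi).$$

**Proof.** By Lemma 3,

$$R(\hat\pi)\le\kappa d\,E\sum_tI_tu_t.\tag{6}$$

We shall run a slow copy of $\pi$ on the heuristic's own observations and charge each $u_t$ to a cycle of the copy. If the copy needs an observation which is not available, we start a new copy. None of this affects the behavior of $\hat\pi$.

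*Step 1: tapes.* Given $\theta$, attach to each pair $e$ a *state tape* of independent draws from its next-state law. Attach to each transition $f$ a *signal tape* of independent draws from the law of the signal given $f$. All tapes are independent given $\theta$. When $\hat\pi$ uses $e$, it reads the next entry $y$ on the tape of $e$, and then the next entry on the tape of $(e,y)$. Decisions of depth greater than $\ell$ use separate randomness.

This generates the process correctly. At any stopping time, given $\theta$ and the history, the unread entries are again independent with their original laws.

*Step 2: trials and phases.* We divide the cycles of $\hat\pi$ into consecutive *trials*, the first of which begins with cycle 1. Suppose that trial $i$ begins, and discard all entries read before it.

The *copy* for this trial is the run of $\pi$ on the remaining tapes. It reads them from their beginnings, at its own pace, and only the first $\ell$ outcomes of each cycle are generated. Since $\pi$ is shallow, this defines $\rho_j$ and $I'_j$ for all $j$, whether or not $\hat\pi$ ever reads the entries concerned.

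Let $M_j(f)$ count the occurrences of $f$ in the first $j$ cycles of the copy. Let $\zeta_j(f)$ be entry number $M_{j-1}(f)+1$ on the signal tape of $f$. Call a path *$j$-consistent* if its actions are those which $\rho_j$ takes when each transition $f$ of the path is accompanied by the signal $\zeta_j(f)$. Let $K(f)$ be the running count of the occurrences of $f$ under $\hat\pi$ since the trial began.

The trial consists of *phases* $(j,h)$, taken in the order $(1,1),\dots,(1,\ell),(2,1),\dots$. When phase $(j,1)$ begins, $\hat\pi$ will have read every entry used in the first $j-1$ cycles of the copy, so that $\rho_j$ and $M_{j-1}$ are known.

At the end of phase $(j,h)$, a transition $f$ of depth $h$ is declared *$j$-usable* if

$$K(f)\ge\max\{m,\ M_{j-1}(f)+1\}.$$

Such a transition is familiar, and $\zeta_j(f)$ has been observed.

The *reference plan* $\sigma^{j,h}$ consists of the open $j$-consistent paths of length less than $h$ whose transitions are all $j$-usable. It prescribes the actions taken by $\rho_j$ under the signals $\zeta_j$. It is known when phase $(j,h)$ begins. For each cycle $t$ of that phase, take $w_t$ from Lemma 3 with $\sigma=\sigma^{j,h}$. The phase ends as soon as its values of $w_t$ sum to at least

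$$W_i=48mD(i+2).$$

It may last for ever. In any case their sum is at most $W_i+1$.

After phase $(j,\ell)$ we try to generate cycle $j$ of the copy from entries which $\hat\pi$ has read. If this is possible, phase $(j+1,1)$ begins. Otherwise the trial *fails* and trial $i+1$ begins. Thus each cycle $t$ belongs to exactly one phase of one trial, and $\mathcal F_t$ determines which.

*Step 3: the chance of failure.* Let $B_i$ be the event that trial $i$ fails although $Z_t\le i+2$ for all its cycles $t$. We show that

$$\Pr(B_i\mid\theta,\text{ history at the start of trial }i)\le1/2.\tag{7}$$

All probabilities in this step are conditioned in this way.

Put $\eta=1/(12D)$. We make the following definitions by recursion on the depth of $f$.

- $p_j(f)$ is the sum of $P_\theta(\gamma f)$ over the $j$-consistent paths $\gamma f$ for which every transition of $\gamma$ is $j$-due.
- $\lambda_j(f)=p_1(f)+\dots+p_j(f)$.
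- $f$ is *$j$-due* if $\lambda_j(f)\ge\eta$.

These objects are determined by $\theta$, the signal tapes and the first $j-1$ cycles of the copy. In particular, they do not depend on how far $\hat\pi$ has read.

Let $M'_j(f)$ count the cycles $k\le j$ in which the copy makes transition $f$ and all earlier transitions of that cycle are $k$-due. Given the signal tapes and the earlier cycles of the copy, cycle $j$ contributes to this count with probability $p_j(f)$.

Next, let $\Lambda(f)$ be the running sum, from the start of the trial, of the probabilities $\Pr(\hat\pi\text{ makes }f\text{ in cycle }t\mid\theta,\mathcal F_t)$. Consider the events

$$M'_j(f)\le\lambda_j(f)/\eta\quad\text{for all }j\text{ and }f,\tag{8}$$

$$K(f)\ge\Lambda(f)/2-m\quad\text{after every cycle, for all }f.\tag{9}$$

If (8) fails at $(j,f)$, then $M'_j(f)\ge1$, and the expression in Lemma 1 with $s=\ln(1/\eta)$ is at least $\ln(1/\eta)-1$. For each $f$ this has probability at most $3\eta=1/(4D)$. Lemma 1 with $s=-1$ shows that (9) fails for a given $f$ with probability at most $\exp(-m)\le1/(4D)$. Hence (8) and (9) hold together with probability at least $1/2$.

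Assume (8), (9), and that $Z_t\le i+2$ throughout the trial. We shall deduce that the trial does not fail.

First, every transition made in cycle $j$ of the copy is $j$-due. For the first exception $f$ in that cycle would have $M'_j(f)\ge1>\lambda_j(f)/\eta$. It follows that $M_j=M'_j$.

We claim next that, at the end of any completed phase $(j,h)$, every $j$-due transition $f=(e,y)$ of depth $h$ satisfies

$$K(f)\ge\max\{m,\ M_j(f)+1\},\tag{10}$$

and so is $j$-usable. Proceed by induction over the phases. Let $t$ be a cycle of phase $(k,h)$, where $k\le j$. By the inductive hypothesis, all $k$-due transitions of depth less than $h$ are $k$-usable. Hence each path $\gamma$ in the definition of $p_k(f)$ belongs to $\sigma^{k,h}$, has prescribed pair $e$, and consists of familiar transitions. By (3),

$$\mu_t(\sigma^{k,h},e)\,P_\theta(f)\ge Z_t^{-1/2}p_k(f).$$

By (4), cycle $t$ therefore adds at least $w_tp_k(f)/(i+2)$ to $\Lambda(f)$. Summing over the phases $(1,h),\dots,(j,h)$, we obtain

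$$\Lambda(f)\ge\frac{W_i\lambda_j(f)}{i+2}=\frac{4m\lambda_j(f)}{\eta}.$$

Since $\lambda_j(f)/\eta\ge1$, (9) gives $K(f)\ge m\lambda_j(f)/\eta$. Together with (8) and $m\ge2$, this proves (10).

Finally, suppose that phase $(j,\ell)$ is completed and that the copy makes transition $f=(e,y)$ in cycle $j$. In doing so it reads occurrence number $M_j(f)$ of $y$ on the tape of $e$, and entry number $M_j(f)$ on the tape of $f$. By (10), $\hat\pi$ has read both. So the trial does not fail, and (7) follows.

*Step 4: the number of trials.* Let $S_i$ be the event that trial $i$ begins, and put $k=\lceil i/2\rceil$. If $S_i$ occurs and $\sup_tZ_t\le k+2$, then $B_k,\dots,B_{i-1}$ all occur. Each of these events is determined by $\theta$ and the history at the end of its trial. Lemma 2 and (7) therefore give

$$\Pr_\theta(S_i)\le8(i+4)^{-3}+2^{-\lfloor i/2\rfloor}.$$

Consequently $\sum_i(i+2)\Pr_\theta(S_i)\le2+16$, and for every $\theta$,

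$$\sum_i(W_i+1)\Pr_\theta(S_i)\le49\cdot18\,mD\le900\,mD.\tag{11}$$

*Step 5: charging the regret.* Return to trial $i$. For an open $j$-consistent path $\gamma$, let $V_j(\gamma)$ be the expected loss in the rest of the cycle, given $\theta$, when $\rho_j$ is continued from the history formed by $\gamma$ and the signals $\zeta_j$. Put

$$X_{i,j}=\sum_\gamma P_\theta(\gamma)V_j(\gamma),$$

the sum being over all such paths.

Condition on $\theta$, the history at the start of the trial and the first $j-1$ cycles of the copy. The $\zeta_j(f)$ are then independent with their proper laws. Hence the paths of length $k$ contribute, in expectation, the expected loss of $\rho_j$ from its decisions after the $k$th. Since $0\le k<\ell$, the conditional expectation of $X_{i,j}$ is at most $\ell g_\theta(\rho_j)$. Thus

$$E_\theta\Big(1_{S_i}\sum_jI'_jX_{i,j}\Big)\le\ell\,\Pr_\theta(S_i)\,R^\ell_\theta(\pi).\tag{12}$$

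Let $t$ be a cycle of phase $(j,h)$. Consider the rule which follows $\rho_j$, but reports to it $\zeta_j(f)$ in place of the true signal after each transition $f$ which keeps the path within $\sigma^{j,h}$. This rule is $\mathcal F_t$-measurable and agrees with $\sigma^{j,h}$.

Attribute each of its decisions to the last member $\gamma$ of $\sigma^{j,h}$ reached by the time of that decision. Given $\theta$, the path $\gamma$ is reached with probability $P_\theta(\gamma)$, and the expected loss then attributed to it is at most $V_j(\gamma)$. So the expected loss of the rule given $\theta$ is at most $X_{i,j}$, whence

$$u_t=w_t\Delta_t(\sigma^{j,h})\le w_t\,E(X_{i,j}\mid\mathcal F_t).$$

Also $I_t\le I'_j$. Indeed, before cycle $t$ the heuristic has read all entries from the first $j-1$ cycles of the copy. These include $j-1$ state entries of depth one, so that $j\le t$, and they include any $\dagger$ which the copy has met.

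Since $I_t$, $w_t$ and the phase containing $t$ are $\mathcal F_t$-measurable, we may remove the conditioning on $\mathcal F_t$ before summing. There are $\ell$ phases for each $j$, so

$$E\sum_tI_tu_t\le\sum_i\ell(W_i+1)\,E\Big(1_{S_i}\sum_jI'_jX_{i,j}\Big)\le900\,\ell^2mD\,R^\ell(\pi),$$

by (11) and (12). Substitution in (6) completes the proof. ∎

**Corollary 5.** Under Condition 1, with $\ell=\bar\ell=r$, we have for every prior, $\alpha$ and $T$

$$R(\hat\pi)\le\Phi(r)\,R^*,\qquad \Phi(r)=O\{n^3N^2r^6\ln(2nNr)\}.$$

**Proof.** Here $\kappa=1$, every deterministic policy is $r$-shallow, and $R^r=R$. A randomized policy is a mixture of deterministic ones, so these suffice in the infimum defining $R^*$. ∎

## 4. PROCESSES WITH CYCLES OF UNBOUNDED LENGTH

Now assume Condition 2. The heuristic must finish a long cycle without looking to its end, and must compete with policies which learn from the late parts of cycles. Put

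$$L=r\lceil\log_2(2n)\rceil,\qquad\varepsilon=1/(2n),\qquad\ell=n^2L,\qquad\bar\ell=\ell+nL.\tag{13}$$

From any history, the probability of $L$ further transitions without an entry to $0$ is at most $\varepsilon$.

**Definition 5.** Let a rule $\rho$ be continued from a given history, generating states $x_0,x_1,\dots$. Its *segment* ends at the first $j\ge1$ for which $x_j=0$, or $x_j=x_i$ for some $i\le j-L$.

The *rewound* version of $\rho$ follows $\rho$, with one exception. Whenever the segment in its memory ends at a state $y\ne0$, it forgets everything after the first visit to $y$ in that segment, and continues from the shortened history. It stops on entering $0$.

The states $x_0,x_L,\dots,x_{nL}$ cannot all differ, so a segment contains at most $nL$ decisions. In Definition 3(c), the heuristic finishes a cycle with the rewound version of its minimizing rule, started after decision $\ell$. This uses that rule only on its first $\bar\ell$ decisions.

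**Lemma 6.** For every $\theta$, the expected loss of the rewound rule is at most twice the expected loss of one segment.

**Proof.** Number the distinct states in the remembered segment in order of first visit. Let $\rho^{(k)}$ rewind at states numbered above $k$, and stop if the segment ends in any other way. Then $\rho^{(n)}$ plays one segment, while $\rho^{(0)}$ is the rewound rule.

The rules $\rho^{(k-1)}$ and $\rho^{(k)}$ coincide until a $k$th distinct state first appears. From then on, $\rho^{(k-1)}$ consists of independent repetitions of the remainder of $\rho^{(k)}$. A further repetition occurs only if the previous one ends by repeating the $k$th state. This requires at least $L$ transitions without an entry to $0$, and so has probability at most $\varepsilon$.

Passing from $\rho^{(k)}$ to $\rho^{(k-1)}$ thus multiplies the expected loss by at most $(1-\varepsilon)^{-1}$. Finally, $(1-\varepsilon)^{-n}\le(1-n\varepsilon)^{-1}=2$. ∎

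**Lemma 7.** For every deterministic policy $\pi$ there is an $\ell$-shallow policy $\pi'$ with $R^\ell_\theta(\pi')\le4R_\theta(\pi)$ for all $\theta$.

**Proof.** The policy $\pi'$ constructs a virtual run of $\pi$. Cut one virtual cycle into successive segments, and let segment $k\ge0$ start from the virtual history $H_k$ in state $y_k$, so that $y_0=0$.

For each of the states $y_0,\dots,y_k$, the policy $\pi'$ will have a *delivery procedure*. This starts at the beginning of a real cycle, may use up some complete cycles, and halts with the real process in the required state. The procedure for $0$ does nothing.

A *$k$-attempt* runs the delivery procedure for $y_k$, and then the rewound version of $\pi$ from $H_k$ until the real cycle ends. We call the segment played from $H_k$ before any rewinding the *first segment* of the attempt.

To extend the virtual run, $\pi'$ makes one $k$-attempt and appends its first segment to $H_k$. Suppose that this segment ends at a state $y$ not among $y_0,\dots,y_k$. The delivery procedure for $y$ is then defined as follows: make $k$-attempts until the first segment of one of them visits $y$, and halt at that visit. All procedures are discarded when the virtual cycle ends. Given $\theta$, the virtual run has the law of a run of $\pi$.

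Each new procedure halts at most $nL$ decisions deeper in a cycle than an earlier one, and at most $n-1$ are created per virtual cycle. Hence every first segment ends within $n^2L=\ell$ decisions of the start of its real cycle. Nothing later is remembered, so $\pi'$ is $\ell$-shallow.

Now fix $\theta$. Let $v_k$ be the expected loss of the segment from $H_k$, and let $b_k$ be the largest expected loss among the procedures for $y_0,\dots,y_k$. Put $v_k=b_k=0$ if the virtual cycle has already ended, and note that $b_0=0$. By Lemma 6, a $k$-attempt has expected loss at most $b_k+2v_k$.

Let $\beta_k(y)$ be the probability that the segment from $H_k$ visits $y$. A procedure created for $y$ makes $1/\beta_k(y)$ attempts on average. So if the segment ends at $y\ne0$, then, whether or not a procedure is created,

$$b_{k+1}\le(b_k+2v_k)/\beta_k(y).$$

For the segment to end at $y\neq0$, it must visit $y$ and then avoid $0$ for $L$ transitions. This has probability at most $\varepsilon\beta_k(y)$. Therefore

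$$E_\theta(b_{k+1}\mid H_k)\le n\varepsilon(b_k+2v_k)=\tfrac12(b_k+2v_k).$$

Iterating and summing, we find

$$\sum_kE_\theta(b_k+2v_k\mid H_0)\le4\sum_kE_\theta(v_k\mid H_0).$$

Thus the real cycles which serve one virtual cycle have at most four times its expected loss.

These real cycles count towards $R^\ell_\theta(\pi')$ only if that virtual cycle counts towards $R_\theta(\pi)$. This is because each earlier virtual cycle used at least one real cycle, and any virtual $\dagger$ was seen within the first $\ell$ outcomes of a real cycle. Summation over virtual cycles gives the result. ∎

**Theorem 8.** Assume Condition 2, and choose $\ell$ and $\bar\ell$ by (13). The heuristic $\hat\pi$ looks $O\{n^2r\ln(2n)\}$ decisions ahead. For every prior, all signal laws and losses, and every $\alpha$ and $T$, it satisfies

$$R(\hat\pi)\le8\,\Phi(\ell)\,R^*.$$

Here $\Phi(\ell)=O\{n^3N^2\ell^6\ln(2nNr)\}$ is bounded by a polynomial in $n$, $N$ and $r$.

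**Proof.** Apply Lemma 6 from the history after decision $\ell$ of a cycle. The segment from that history ends by decision $\bar\ell$, so the hypothesis of Theorem 4 holds with $\kappa=2$. For any deterministic $\pi$, Theorem 4 and Lemma 7 give

$$R(\hat\pi)\le2\Phi(\ell)R^\ell(\pi')\le8\Phi(\ell)R(\pi).$$

Take the infimum over $\pi$. ∎

**Comments.**

1. Whatever the order of growth of the optimal Bayes regret as $\alpha\uparrow1$ or $T\to\infty$, the heuristic has the same order. We need not know what that order is. Since $\hat\pi$ makes no use of $T$, in the episodic case a single policy meets the bound at every horizon.

2. For discounted costs, $R^*$ is the value of perfect information about $\theta$. The suboptimality of $\hat\pi$ is at most $8\Phi(\ell)-1$ times that value.

3. No such bound holds for the heuristics of Glazebrook, Bailey and Whitaker (1991) with stages of at most $k$ decisions. The obstacle is incomplete learning (compare Rothschild (1974)). Take one state and unit sojourn times. Let $a_1$ cost $1$ and reveal nothing. Let $a_2$ have cost $\theta$, equally likely to be $0$ or $3$, and let its signal reveal $\theta$ with probability $\delta<1/(2k)$ and nothing otherwise. An uninformed use of $a_2$ costs an extra $1/2$ on average and saves at most $k\delta$ within the stage, so it is never made. The regret is $1/\{2(1-\alpha)\}$, whereas $R^*\le1/\delta$.

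## 5. LIMITS TO THE PERFORMANCE OF FORWARDS PROCEDURES

**Definition 6.** A *$k$-step forecast* specifies, for each way of taking the next $k$ decisions, the posterior joint law of their outcomes and of the tables $c_\theta$, $P_\theta$, $g_\theta$. A method of constructing policies has *depth $k$* if its choice after any history depends on the problem only through $n,N,r,\alpha,T$ and the $k$-step forecasts at that and earlier epochs. The choice may be randomized.

This class contains rolling-horizon policies, posterior sampling in Markov decision processes, the earlier cost-rate heuristics with bounded stages, and $\hat\pi$.

**Theorem 9.** Consider any method of finite depth $k$.

(a) Let $N\ge2$ and $n=1+N+\dots+N^{r-1}$. There is an episodic problem satisfying Condition 1 on which the method has regret exceeding $(nN/4)R^*$.

(b) Its ratio of regret to $R^*$ is unbounded over discounted problems with three states, three actions and known deterministic transitions, in which every state can be reached from every other in at most two steps.

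**Proof.** We hide information by the secret-sharing scheme of Shamir (1979). There are $B$ *sources* and a secret $b^*$, uniform on $\{1,\dots,B\}$. Let $p>B$ be a large prime. Source $b$ has an unknown function $F_b$ on the integers modulo $p$, and a use of it gives the signal $(v,F_b(v))$, with $v$ uniform on the non-zero residues. Sojourn times equal one, and costs are not among the signals.

In the *null problem* the $F_b$ are independent, uniformly random functions, independent of $b^*$. In *problem $j$*, the function $F_j$ is instead a uniformly random polynomial of degree at most $M$ with $F_j(0)=b^*$. Its values at any $M$ distinct non-zero points are independent, uniform and independent of $b^*$. Its values at $M+1$ distinct points determine $b^*$. In both constructions below, the tables in Definition 6 depend on $\theta$ only through $b^*$. Hence the forecasts in problem $j$ equal those in the null problem for as long as source $j$ has been used at most $M-k$ times.

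(a) Arrange the states as an $N$-ary tree with deterministic moves. The $B=N^r\ge nN/2$ state-action pairs of the last level are the sources, and each returns the process to the root. Source $b$ costs $1$ unless $b=b^*$, and all other costs vanish. Take $M>k$ and $T=BM$. In problem $j$, using source $j$ for $M+1$ cycles and then decoding shows that $R^*\le(1-1/B)(M+1)+1$ when $p$ is large.

In the null problem, let $t_j$ be the cycle in which source $j$ is used for the $(M-k)$th time, or $T$ if that is smaller. The $i$th smallest of the $t_j$ is at least $i(M-k)$. So for some $j$,

$$E\,t_j\ge(M-k)(B+1)/2.$$

In problem $j$ the first $t_j$ cycles have the same joint law with $b^*$ as in the null problem, and so contribute regret $(1-1/B)E\,t_j$. The resulting lower bound on the ratio tends to $(B+1)/2>nN/4$ as $M\to\infty$.

(b) Take $B=2$, $M=k$ and $\alpha=1-\delta/2$. From state $0$ the process moves, at no cost, to a chosen state $x\in\{1,2\}$. In state $x$, actions $1$ and $2$ leave the state unchanged and use source $x$; action $b$ costs $\delta$ unless $b=b^*$, when it is free. The third action returns the process to $0$ at cost $1$. Here $C_\theta\equiv0$, so regret equals cost. For large $p$ we have $R^*\le(k+2)\delta$ in both problems $1$ and $2$.

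The first decision of the method has the same law in these two problems. In one of them, therefore, it enters the uninformative state with probability at least $1/2$. It then pays $1-\alpha$ per step in expectation until it pays $1$ to leave. The expected discounted total is $\alpha$, whenever it leaves and even if it never does. Its regret is thus at least $\alpha/2$. Let $\delta\to0$. ∎

**Comment.** The best factor available at bounded depth is therefore at least linear in $nN$, and is at most polynomial in $n$, $N$ and $r$. We have not determined the exponents. Our upper bounds are large, and we do not expect them to be sharp.

## 6. PREVENTIVE MAINTENANCE WITH UNKNOWN DETERIORATION

A system has finitely many levels of wear, and state $0$ denotes a newly installed system. At each inspection it may be replaced, repaired, or run for one of several periods. Failure forces a replacement. The laws of wear, failure and repair are all unknown, with any joint prior, and an inspection may yield further measurements of any kind.

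If replacement is compulsory by the $r$th decision, Corollary 5 applies. If instead each decision leads to a replacement with probability at least $\delta$, Theorem 8 applies with $r=\lceil1/\delta\rceil$.

The age replacement model of Glazebrook, Bailey and Whitaker (1991) is the case $n=r=1$. If $\Gamma_\theta(a)$ is their one-stage cost rate for replacement age $a$ when $\theta$ is known, then (1) becomes

$$g_\theta(0,a)=\{1-E_\theta(\alpha^\tau\mid a)\}\{\Gamma_\theta(a)-\min_{a'}\Gamma_\theta(a')\}.$$

The heuristic chooses each age with probability inversely proportional to the posterior mean of this quantity.

For a general prior, the calculation in Definition 3 may be exponential in the depth of look-ahead. Some form of one-cycle Bayesian problem is unavoidable, since for $T=1$ it is the whole problem. For the standard conjugate model the calculation is polynomial.

**Corollary 10.** Consider episodic costs under Condition 1, with the state determining its depth in the cycle. Let each $(x,a)$ have a transition vector with a Dirichlet prior of total weight at most $A$, and an observed Bernoulli cost with a beta prior, all independently. For every $\delta>0$ there is a policy $\pi$ with

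$$R(\pi)\le\Phi'R^*+\delta,$$

where $\Phi'$ is polynomial in $n,N,r,A$ alone. In each cycle it solves at most $d$ linear programs of polynomial size, together with the $r$-stage dynamic programs for a number of posterior samples which is polynomial in $n,N,r,T$ and $1/\delta$.

**Proof.** The posterior is a product measure, and no $(x,a)$ is used twice in a cycle. So the predictive law of a cycle is that of the known process with the posterior mean transition probabilities $\bar P_t$ and posterior mean costs. Let $\bar g_t$ be the loss function of that process. Then

$$\Delta_t(\sigma)=\nu_t+\sum_{\gamma\in\sigma}\bar P_t(\gamma)\,\bar g_t\{e_\sigma(\gamma)\},$$

where $\nu_t\in[0,r]$ is its optimal cycle cost less the posterior mean of $C_\theta(0)$.

Increase $m$ if necessary so that $m\ge2rA$; the proofs in Section 3 permit any larger $m$. For familiar $f$ we then have $|\ln\{\bar P_t(f)/\hat P_t(f)\}|\le A/m\le1/(2r)$. Replace $\hat P_t$ by $\bar P_t$ on familiar transitions. This multiplies $Z_t$ by less than $3$, so the proof of Theorem 4 holds with $W_i$ and the thresholds for $Z_t$ tripled.

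Both $\Delta_t(\sigma)$ and $\mu_t(\sigma,e)$ are now affine in the occupation measure of one $r$-stage Markov decision process. In that process stopping is optional after the first decision, and compulsory after an unfamiliar transition. Minimizing the cost rate is thus a linear-fractional program, which reduces to a linear program by the usual normalization. An extreme optimal solution gives a plan.

Finally, estimate $\nu_t$ from $\lceil(r/\delta')^2\rceil$ posterior samples, truncate the estimate to $[0,r]$, and include the samples in $\mathcal F_t$. The absolute error $\xi_t$ has mean at most $\delta'$. When the estimate is used, the expected loss of cycle $t$ is at most $du_t+\xi_t$. Lemma 3 holds with $u_t\le w_t\Delta_t(\sigma)+\xi_t$, because $w_t\le1$. The bound of Theorem 4 therefore increases by at most $(d+1)T\delta'$. Take $\delta'=\delta/\{(d+1)T\}$. ∎
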